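# Conditional Generative Adversarial Network for the Joint Distribution of Potential Outcomes: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial methods for individualized causal inference impute a subject's counterfactual from the covariates and the factual outcome. Their theory covers only marginal laws, because every coupling of the potential outcomes solves the unrestricted game. We determine when, and how fast, the true coupling can be recovered from a single study, without an instrument or rank preservation. Call the conditional law of the control outcome the *baseline*, and the conditional law of the treated outcome given the control outcome the *mechanism*. Suppose a generator class contains the mechanism and has metric entropy $o(\delta^{-d/\alpha})$. Then, for almost every baseline of smoothness $\alpha$ in $d$ covariates, the true coupling is the only equilibrium. If the mechanism is instead independent of the baseline and $\alpha<d/2$, it is identified without any regularity. Both thresholds are sharp. For finite outcome spaces we find the exact minimax rate under each hypothesis, and attain both rates with a cross-fitted counterfactual block.

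*Key words and phrases:* Counterfactual generator, identification, mediation analysis, minimax rate, survival outcome.

## 1 Introduction

Huan, Song, and Yuan (n.d.) estimate individualized mediation effects on a survival time using the counterfactual block of Yoon et al. (2018). A generator completes each subject's pair of potential values, and a discriminator guesses which member of the pair was observed. Their Theorem S.1 concludes that the completed laws of the two arms merge, which leads to consistency for the marginal laws.

Statements about an individual require the joint law. Examples are the chance that treatment harms a patient, and the indirect effect given the patient's own untreated mediator. The unrestricted game does not determine this law, since every coupling is an equilibrium (Tamano and Imaizumi, 2026). The usual alternatives are bounds (Fan and Park, 2010), or assumptions such as rank preservation and independent gains (Heckman et al., 1997). Another approach requires the transition from one potential outcome to the other to be exactly invariant across designated populations (Goodman, 1953; Cinelli and Pearl, 2021; Wu and Mao, 2025; Shahn and Madigan, 2025).

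We let the transition depend on every covariate. For a binary outcome, let $p(x)$ and $q(x)$ be the risks under control and treatment, and let $\theta_v(x)$ be the treated risk among subjects whose control outcome is $v$. Then
$$q(x)=\theta_0(x)+\{\theta_1(x)-\theta_0(x)\}p(x).$$
This is one equation in two unknown functions. However, small-scale fluctuations of $p$ reappear in $q$, multiplied by $\theta_1-\theta_0$. A generator too simple to produce these fluctuations from $x$ must inherit them from the factual outcome, and this pins down the coupling. Theorems 1 and 2 make the argument precise for general outcome spaces. Theorem 3 gives the minimax rates.

Several ideas come from other settings.

- Identification by scale is known for regression slopes under spatial confounding (Paciorek, 2010). A smoothness gap of $d/2$ appears in Datta and Stein (2025), for a constant slope between Gaussian fields.
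- Our independence hypothesis is related to independent causal mechanisms (Janzing and Schölkopf, 2010) and to inference with many invalid instruments (Kolesár et al., 2015).
- Our notion of "almost every" follows the idea of prevalence (Hunt et al., 1992), which Andrews (2017) applied to completeness conditions.
- The estimator adapts split-sample instrumental variables (Angrist and Krueger, 1995). The lower bounds use cellwise mixtures, as in Robins et al. (2009) and Kennedy et al. (2024).

To our knowledge, the identification theorems for the coupling and both minimax rates are new.

## 2 General Assumptions

The covariate $X\in[0,1]^d$ has density $f$, and the treatment $T\in\{0,1\}$ has propensity $e(x)$. Let $V(0),V(1)$ be the potential values of a mediator, an outcome, or both, in a Polish space $\mathcal V$. We observe $n$ independent copies of $(X,T,V)$.

The baseline $p(x,v)$ is the density of $V(0)$ given $X=x$, with respect to a probability measure $\lambda$. The mechanism $K^*(\cdot\mid x,v)$ is the law of $V(1)$ given $X=x$ and $V(0)=v$. Write
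$$\langle g,g'\rangle(x)=\int g(x,v)g'(x,v)\,d\lambda(v).$$
The law of $V(1)$ given $X$ is then $q=\langle K^*,p\rangle$.

Let $\psi_1,\psi_2,\ldots$ be bounded by one and form, together with the constant function, an orthogonal basis of $L^2(\lambda)$. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$ and positive at the center of the cube. Put $s_j=2^{-j}$ and $\chi_{jk}(x)=\chi(2^jx-k)$ for $k\in\{0,\ldots,2^j-1\}^d$. Fix $\alpha>0$ and $L\ge2$.

**Assumption 1.** $V=V(T)$, and $T$ is independent of $(V(0),V(1))$ given $X$.

**Assumption 2.** $fe(1-e)$ is bounded away from zero.

**Assumption 3.** For a conditional density $p_*$ with values in $[1/L,L]$, and some $0<b\le(1-2^{-\alpha})/(2L)$,
$$p(x,v)=p_*(x,v)+b\sum_{l\ge1}2^{-l}\psi_l(v)\xi_l(x),\qquad \xi_l=\sum_{j\ge0}s_j^\alpha\sum_k\sigma_{ljk}\chi_{jk},\tag{2.1}$$
where the $\sigma_{ljk}$ are independent uniform signs, drawn once before the sample.

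**Remark 1.** Assumptions 1 and 2 identify $p$ and $q$. Assumption 3 defines "almost every baseline of smoothness $\alpha$": we start from any $p_*$ and add an arbitrarily small random perturbation of that smoothness. Some baselines must be excluded, because a baseline that is constant in $x$ supplies no variation to exploit. The bound on $b$ keeps $p$ in $[1/(2L),2L]$, even if any terms of the series are deleted.

## 3 Counterfactual Block

### 3.1 Distribution Matching

A generator consists of two kernels. The kernel $K$ imputes $V(1)$ for controls, and $K^-$ imputes $V(0)$ for treated subjects. Let $\overline V$ be the completed pair, and let $\pi_t^x$ be its law given $X=x$ and $T=t$. The population loss is
$$\mathbb L(K,K^-)=\sup_D\mathbb E\big[T\log D(X,\overline V)+(1-T)\log\{1-D(X,\overline V)\}\big].$$
The next lemma is the usual distribution-matching property, written for a general propensity; compare Huan et al. (n.d., Lemma 1) and Tamano and Imaizumi (2026).

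**Lemma 1.** *Under Assumptions 1 and 2, the true pair of conditional laws minimizes $\mathbb L$, and for some $c>0$,*
$$\mathbb L(K,K^-)-\min\mathbb L\ \ge\ c\Big(\int\|\pi_0^x-\pi_1^x\|_1\,dx\Big)^2.$$

*Proof.* The best discriminator is $P(T=1\mid X,\overline V)$. Hence $\mathbb L=-H(T\mid X)+I(T;\overline V\mid X)$, where $H$ is entropy and $I$ is mutual information. The second term vanishes for the true pair. By Pinsker's inequality it is at least $\frac12\int fe(1-e)\|\pi_0^x-\pi_1^x\|_1^2dx$. Apply Jensen's inequality. □

### 3.2 $K^*$ Estimation

Here $\mathcal V$ is finite. Fix $x_0\in[0,1]^d$ and $v'\in\mathcal V$. Let $W$ be a dyadic cube of side $w$ containing $x_0$, divided into $N=(w/h)^d$ dyadic cells of side $h$. Fix integers $r$ and $r'>4r$, and put $\omega=e/(1-e)$ and $f_0=f(1-e)$.

**Generator:** let $\theta_i(x,v)$ run through the products of an indicator of one value of $v$ and a monomial in $(x-x_0)/w$ of degree at most $2r$. We model $\omega(x)K^*(v'\mid x,v)$ on $W$ by $\theta_\beta=\sum_i\beta_i\theta_i$. The contrast between factual and imputed outcomes is
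$$U_\beta=T\,1\{V=v'\}-(1-T)\theta_\beta(X,V).$$

**Discriminator:** consider the functions that, on each cell, are polynomials of degree at most $r'$ orthogonal to all polynomials of degree at most $4r$. Let $\Pi$ be the orthogonal projection of $L^2(W)$ onto these functions. The features $D_\mu$ vanish outside $W$ and consist of

- an orthonormal basis of the polynomials on $W$ of degree at most $2r$, multiplied by $w^{-d/2}$;
- an orthonormal basis of the range of $\Pi$, multiplied by $w^{-d/2}h^{-\alpha}$.

Write $\Lambda g=(\int D_\mu g\,dx)_\mu$.

**Empirical loss function:** let $\widehat\Lambda_1U$ and $\widehat\Lambda_2U$ be the averages of $(D_\mu(X)U)_\mu$ over the two halves of the sample. On the first half, choose $D=\sum z_\mu D_\mu$ to maximize the average of $D(X)U_\beta$ minus $|z|^2/2$. Its score on the second half is
$$\widehat{\mathcal L}(\beta)=\widehat\Lambda_1U_\beta\cdot\widehat\Lambda_2U_\beta.\tag{3.1}$$
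Let $\widehat\beta$ minimize (3.1) over $|\beta|\le C_0$. Repeat this for each $v'$, take the positive parts of $\theta_{\widehat\beta}(x_0,v)$, and normalize over $v'$. Use the uniform law if all the positive parts vanish. This defines $\widehat K$.

## 4 Regularity Conditions

Fix a countable family $\mathcal D$ of measurable $[0,1]$-valued functions that determines probability measures on $\mathcal V$. Put $K_\varphi(x,v)=\int\varphi\,dK(\cdot\mid x,v)$ and
$$\rho(K,K')=\iint\sup_{\varphi\in\mathcal D}|K_\varphi-K'_\varphi|\,d\lambda\,dx.$$
We consider two alternative conditions on the mechanism.

**(A.1)** $K^*$ belongs to a fixed class $\mathcal K$ whose covering numbers satisfy $\log N(\delta,\mathcal K,\rho)=o(\delta^{-d/\alpha})$ as $\delta\to0$. Within this class, $K^*$ may depend on $p$ in any way.

**(A.2)** $K^*$ is an arbitrary kernel that does not depend on the signs in (2.1).

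For the rates, let $\mathcal H^\zeta(L)$ be the Hölder–Zygmund ball of functions that are bounded by $L$ and, on every cube of side $s$ in $[0,1]^d$, lie uniformly within $Ls^\zeta$ of a polynomial of degree at most $\lfloor\zeta\rfloor$. These balls are equicontinuous. Fix $\gamma>0$.

**(B.1)** $\mathcal V$ is finite with at least two points, and $\lambda$ is uniform.

**(B.2)** Each entry of $K^*$ belongs to $\mathcal H^\gamma(L)$.

**(B.3)** $\omega\in\mathcal H^\gamma(L)$, the functions $f_0$ and $p_*(\cdot,v)$ belong to $\mathcal H^{2\alpha}(L)$, and $\omega,f_0\ge1/L$. These functions are unknown and do not depend on the signs.

## 5 Theoretical Results

**Identification:** we first show that a simple generator selects the true coupling.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathcal K$ be as in (A.1). Almost surely, the following statements hold for all $K^*\in\mathcal K$.*

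*(i) $K^*$ is the only member of $\mathcal K$, up to null sets, that is compatible with $p$ and $q$.*

*(ii) At every minimizer of $\mathbb L$ over $K\in\mathcal K$ and unrestricted $K^-$, both completed laws equal the true law of $(V(0),V(1))$ given $X$.*

*(iii) If generators with $K_m\in\mathcal K$ satisfy $\int\|\pi_0^x-\pi_1^x\|_1dx\to0$, then $\rho(K_m,K^*)\to0$. In particular, this holds if their losses tend to $\min\mathbb L$.*

*The condition $o(\delta^{-d/\alpha})$ cannot be replaced by $O(\delta^{-d/\alpha})$.*

For finite $\mathcal V$, the theorem covers $\gamma$-smooth mechanisms whenever $\gamma>\alpha$. It also covers mechanisms that depend on $d'$ covariates and have smoothness $\gamma>\alpha d'/d$.

For bounded Euclidean $\mathcal V$, take $\mathcal D$ to consist of 1-Lipschitz functions. ReLU generators with a fixed architecture, bounded weights and integrable noise then have entropy $O(\log(1/\delta))$, so the theorem applies for every $\alpha$. Statements (i) and (ii) extend to countable unions of classes, because any two members lie in a finite union. They therefore hold for all finite ReLU generators simultaneously.

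**Theorem 2.** *Let Assumptions 1–3 hold with $\alpha<d/2$. There is a measurable map $\Psi$, depending only on the specification (2.1), such that $\Psi(p,q)=K^*$ almost surely for every kernel satisfying (A.2). If $\alpha>d/2$, no such map exists, even under (B.1) with $p_*\equiv1$.*

**Convergence rates:** let $R(\widehat K)$ be the expectation, over the sample, of $\max_{v,v'}|\widehat K(v'\mid v)-K^*(v'\mid x_0,v)|$. With suprema taken over (B.2) and (B.3), define
$$R_n^{\rm dep}=\inf_{\widehat K}\sup_{p_*,f,e}\mathbb E_\sigma\sup_{K^*}R(\widehat K),\qquad R_n^{\rm ind}=\inf_{\widehat K}\sup_{p_*,f,e}\sup_{K^*}\mathbb E_\sigma R(\widehat K).$$
The mechanism may depend on the baseline in the first risk, but not in the second.

**Theorem 3.** *Let Assumptions 1–3 and (B.1)–(B.3) hold.*

*(i) If $\gamma>\alpha$, then $R_n^{\rm dep}\asymp n^{-1/\max(a_1,a_2)}$, where*
$$a_1=\frac{2\gamma}{\gamma-\alpha}+\frac d\gamma,\qquad a_2=\frac{\gamma+\alpha+d/2}{\gamma-\alpha}+\frac d{2\gamma}.$$
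*If $\gamma\le\alpha$, then $R_n^{\rm dep}\asymp1$.*

*(ii) If $\gamma>\alpha-d/2$, then $R_n^{\rm ind}\asymp n^{-a_3}$, where*
$$a_3=\frac{\gamma\,(2\gamma+d-2\alpha)}{(2\gamma+d)\{2\max(\alpha,\gamma)+d\}}.$$
*If $\gamma<\alpha-d/2$, then $R_n^{\rm ind}\asymp1$.*

*The estimator of Section 3.2 attains both rates, uniformly in $x_0$. The lower bounds hold when $f\equiv1$, $e\equiv1/2$ and $p_*\equiv1$ are known.*

The first rate has an elbow at $d\alpha=2\gamma(\gamma-\alpha)$, and the second at $\gamma=\alpha$. Both improve as the baseline becomes rougher. For $d=2$, $\alpha=1/2$ and $\gamma=2$, part (i) gives $n^{-3/11}$. This is faster than the usual rate $n^{-1/6}$ for the baseline itself, although no subject is observed under both treatments.

## 6 Proofs of Theoretical Results

Constants $c,C$ may depend on the fixed quantities above, but not on $n$.

### 6.1 Proof of Theorem 1

Consider the Banach space of families $u=(u_\varphi)_{\varphi\in\mathcal D}$ of measurable functions, with norm $\iint|u|\,d\lambda\,dx$, where $|u|=\sup_\varphi|u_\varphi|$. Let $\mathcal U$ be the closure of $\{K-K':K,K'\in\mathcal K\}$. It is compact, its entropy is $o(\delta^{-d/\alpha})$, and its members satisfy $|u|\le1$. We show that, almost surely,
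$$u\in\mathcal U\ \text{ and }\ \langle u,p\rangle=0\quad\Longrightarrow\quad u=0.\tag{6.1}$$

If $\langle u,\psi_l\rangle=0$ for all $l$, then $u$ does not depend on $v$, so $u=\langle u,p\rangle$. It therefore suffices to fix $l$ and a rational $a>0$, and exclude solutions in
$$\mathcal U_{l,a}=\{u\in\mathcal U:\|\langle u,\psi_l\rangle\|_1\ge a\}.$$

For a level $j$, put $m_k=\int\chi_{jk}|\langle u,\psi_l\rangle|\,dx\le2^{-jd}$ and $M=\sum_km_k$. The periodic functions $\sum_k\chi_{jk}$ converge weak-star to $\int\chi$. Thus $M\to\|\chi\|_1\|\langle u,\psi_l\rangle\|_1$ as $j\to\infty$. The convergence is uniform on the compact set $\mathcal U$, because $M$ is 1-Lipschitz in $u$. For large $j$ we obtain $M\ge a':=a\|\chi\|_1/2$ throughout $\mathcal U_{l,a}$.

Fix $u\in\mathcal U_{l,a}$, and condition on all signs except $(\sigma_{ljk})_k$. The integral of $|\langle u,p\rangle|$ over the $k$th dyadic cube depends only on $\sigma_{ljk}$. By the triangle inequality, it is at least $b2^{-l}s_j^\alpha m_k$ for at least one value of this sign. Hence
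$$\|\langle u,p\rangle\|_1\ge b2^{-l}s_j^\alpha\sum_km_kB_k$$
for independent Bernoulli$(1/2)$ variables $B_k$. Put $\delta_j=b2^{-l}s_j^\alpha a'/4$. Hoeffding's inequality gives
$$P\{\|\langle u,p\rangle\|_1\le\delta_j\}\le\exp\Big(-\frac{M^2}{8\sum_k m_k^2}\Big)\le\exp(-a'2^{jd}/8).$$

The set $\mathcal U_{l,a}$ contains a $\delta_j/(2L)$-net of size $\exp\{o(2^{jd})\}$. If one of its members has $\langle u,p\rangle=0$, then some net point has $\|\langle u,p\rangle\|_1\le\delta_j$. Take a union bound and let $j\to\infty$. This proves (6.1), and hence (i).

Taking second marginals gives
$$\|\langle K-K^*,p\rangle\|_1\le\int\|\pi_0^x-\pi_1^x\|_1\,dx.$$
Together with Lemma 1, this proves (ii). In (iii), every subsequential limit of $K_m-K^*$ in $\mathcal U$ vanishes by (6.1), so the whole sequence tends to zero.

For sharpness, take (B.1), $p_*\equiv1$ and $K^*(\cdot\mid x,v)=\delta_v$. The kernel that ignores $v$ and draws from $q(\cdot\mid x)$ has the same marginals. By Lemma 2 below, the entries of both kernels lie in a fixed ball $\mathcal H^\alpha(C)$ for every choice of signs. That ball has entropy $O(\delta^{-d/\alpha})$. □

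### 6.2 Proof of Theorem 2

The baseline determines each continuous function $\xi_l$ by orthogonality. At the center of a dyadic cube of level $j$, all bumps of higher level vanish, while the cube's own bump is positive. The signs can therefore be read from $p$ recursively.

Fix $l$, $\varphi\in\mathcal D$ and a dyadic cube $A$. The quantity
$$S_j=\frac{2^l}{b\,s_j^\alpha}\sum_k\sigma_{ljk}\int_A\chi_{jk}\langle K^*_\varphi,p\rangle\,dx$$
is a function of $(p,q)$. Let $p'$ be $p$ with the terms of index $(l,j)$ removed. Then
$$S_j=\int_A\Big(\sum_k\chi_{jk}^2\Big)\langle K^*_\varphi,\psi_l\rangle\,dx+\frac{2^l}{b\,s_j^\alpha}\sum_k\sigma_{ljk}\int_A\chi_{jk}\langle K^*_\varphi,p'\rangle\,dx.$$
The first term tends to $\|\chi\|_2^2\int_A\langle K^*_\varphi,\psi_l\rangle\,dx$. By (A.2), the second has mean zero and variance $O(2^{j(2\alpha-d)})$. These variances are summable when $\alpha<d/2$, so the second term tends to zero almost surely.

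There are countably many triples $(l,\varphi,A)$. The limits thus determine each $K^*_\varphi$ up to an additive function of $x$, and $\langle K^*_\varphi,p\rangle$ determines that function. This defines $\Psi$. The converse is proved at the end of Section 6.4. □

### 6.3 Proof of the Upper Bounds in Theorem 3

**Lemma 2.** *Let $\eta$ be smooth, with $\eta$ and all its derivatives bounded, and put $\eta_w(x)=\eta\{(x-x_0)/w\}$ for $0<w\le1$. Suppose $|z_{jk}|\le1$, and that nonnegative numbers $A,A_j$ satisfy*
$$A_j\le s_j^\zeta\ \text{ for }s_j\le w,\qquad A+\sum_{s_j>w}A_j\le w^\zeta.$$
*Then $\eta_w(A+\sum_jA_j\sum_kz_{jk}\chi_{jk})\in\mathcal H^\zeta(C)$. In particular, $\xi_l\in\mathcal H^\alpha(C)$.*

*Proof.* Bumps at one level have disjoint supports. By Taylor's theorem, on a cube of side $s$ the level-$j$ term lies within
$$CA_j\min\big[1,\{s/\min(s_j,w)\}^{\lfloor\zeta\rfloor+1}\big]$$
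of a polynomial of degree at most $\lfloor\zeta\rfloor$. The term $A\eta_w$ obeys the same bound at scale $w$. These bounds sum to at most $Cs^\zeta$. □

Let $\varepsilon$ denote the claimed rate. Choose dyadic $w\asymp\varepsilon^{1/\gamma}$, and choose dyadic $h$ as follows. In case (i), take $h\asymp\varepsilon^{1/(\gamma-\alpha)}$, so that
$$\min\{n\varepsilon^2w^dh^{2\alpha},\ n^2\varepsilon^2w^dh^{4\alpha+d}\}\asymp1.\tag{6.2}$$
In case (ii), take $h\asymp n^{-1/\{2\max(\alpha,\gamma)+d\}}$, so that
$$\varepsilon^2w^d\asymp h^{2\gamma+d-2\alpha}.\tag{6.3}$$
In both cases $w\to0$, and $N$ grows as a power of $n$.

Take $r>2\alpha+\gamma+d$. Take $r'$ large enough that $\Pi$ does not annihilate $\chi$ rescaled to a cell, which is possible because $\chi$ is not a polynomial. By (B.2) and (B.3), for $C_0$ large there is $\beta^*$ with $|\beta^*|\le C_0$ such that $\Delta=\omega K^*(v'\mid\cdot,\cdot)-\theta_{\beta^*}$ satisfies $|\Delta|\le Cw^\gamma$ on $W$. Define
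$$g_i=f_0\langle\theta_i,p\rangle,\qquad g_*=f_0\langle\Delta,p\rangle.$$
Then $f(x)\,\mathbb E[U_\beta\mid X=x]=g_*-\sum_i(\beta_i-\beta_i^*)g_i$.

**Lemma 3.** *For all signs, $|\Lambda g_i|\le C$ and $|\Lambda g_*|\le C(w^\gamma+h^{\gamma-\alpha})$. Under (A.2),*
$$\mathbb E_\sigma|\Lambda g_i\cdot\Lambda g_*|\le C\{w^\gamma+h^{\gamma-\alpha}(h/w)^{d/2}\}.$$

*Proof.* Let $p^{(j)}$ be the sum of the level-$j$ terms in (2.1), and put $\kappa_j=s_j^\alpha\min\{1,(h/s_j)^r\}$. On each cell, $p^{(j)}$ lies within $C\kappa_j$ of a polynomial in $x$ of degree at most $r$. Also,
$$\sum_j\kappa_js_j^{a}\le Ch^{\alpha+a}\qquad\text{for }a\in\{0,\alpha,d/2\}.\tag{6.4}$$

The projection $\Pi$ is uniformly bounded on $L^1$ and $L^\infty$, and it annihilates cellwise polynomials of degree at most $4r$. Let $\widetilde f$ be a cellwise polynomial of degree at most $r$ within $Ch^{2\alpha}$ of $f_0$. Set
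$$F_j=\Pi(\widetilde f\langle\theta_i,p^{(j)}\rangle),\qquad G_j=\Pi(f_0\langle\Delta,p^{(j)}\rangle).$$
Using (B.3), we obtain
$$|F_j|\le C\kappa_j,\qquad \Big|\Pi g_i-\sum_jF_j\Big|\le Ch^{2\alpha},\qquad |G_j|\le Cw^\gamma s_j^\alpha.$$

On each cell, $f_0\Delta$ lies within $C(h^\gamma+w^\gamma h^{2\alpha})$ of a polynomial of degree at most $3r$ bounded by $Cw^\gamma$. Both $p$ and $p-p^{(j)}$ lie within $Ch^\alpha$ of polynomials of degree at most $r$. Therefore
$$|\Pi g_*|+|\Pi g_*-G_j|\le CB,\qquad B:=h^\gamma+w^\gamma h^\alpha.$$
The first two assertions follow.

For the last assertion, these bounds give
$$\Lambda g_i\cdot\Lambda g_*=O(w^\gamma)+w^{-d}h^{-2\alpha}\sum_j\Big\{\int F_jG_j+\int F_j(\Pi g_*-G_j)\Big\}.$$
By (6.4), the terms $\int F_jG_j$ contribute $O(w^\gamma)$.

Write $F_j=\sum_{l,k}\sigma_{ljk}F_{ljk}$ with deterministic $F_{ljk}$. At most $C\max\{1,(w/s_j)^d\}$ of these functions are nonzero, and each has $L^1$ norm at most $C\kappa_j\min(s_j,w)^d$. Under (A.2), $\Pi g_*-G_j$ is independent of the level-$j$ signs. A conditional second-moment bound gives
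$$\mathbb E_\sigma\Big|\int F_j(\Pi g_*-G_j)\Big|\le CB\kappa_j(s_jw)^{d/2}.$$
By (6.4), these terms contribute at most $CBh^{-\alpha}(h/w)^{d/2}$. □

**Lemma 4.** *For large $n$, outside a set of signs of probability at most $Ce^{-cN}$, the matrix $\Gamma=(\Lambda g_i\cdot\Lambda g_{i'})_{i,i'}$ has smallest eigenvalue at least $c$. The exceptional set does not depend on $K^*$.*

*Proof.* Put $g_\beta=\sum\beta_ig_i$. The map $\beta\mapsto|\Lambda g_\beta|$ is $C$-Lipschitz on a space of fixed dimension. By a net argument, it suffices to prove $|\Lambda g_\beta|\ge c$, with the stated probability, for each fixed unit vector $\beta$. Sup norms below are over $W$. Let $c_0>0$ be small.

Suppose first that $\|\langle\theta_\beta,\psi_l\rangle\|_\infty\le c_0$ for all $l$. Equivalence of norms on polynomials gives $\|\langle\theta_\beta,1\rangle\|_\infty\ge c$. By equicontinuity,
$$g_\beta=f_0(x_0)\langle\theta_\beta,1\rangle+O(c_0)+o(1)\quad\text{on }W.$$
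The first group of features then yields $|\Lambda g_\beta|\ge c$.

Otherwise, there is an $l$ such that $|\langle\theta_\beta,\psi_l\rangle|\ge c_0/2$ on at least $cN$ cells. Let $s_j=h$, and condition on all signs except $(\sigma_{ljk})_k$. On such a cell, $\sigma_{ljk}$ enters $g_\beta$ with coefficient
$$b2^{-l}h^\alpha f_0\langle\theta_\beta,\psi_l\rangle\chi_{jk}.$$
The factor $f_0\langle\theta_\beta,\psi_l\rangle$ has oscillation $o(1)$ on the cell. By the choice of $r'$, the projection of this coefficient has $L^2$ norm at least $ch^{\alpha+d/2}$.

For at least one value of the sign, the same lower bound holds for $\Pi g_\beta$ on that cell. By Hoeffding's inequality it holds on at least a quarter of these cells, except with probability $e^{-cN}$. The second group of features then yields $|\Lambda g_\beta|\ge c$. □

We now bound the sampling error, with the signs fixed. For bounded $U$, the features are orthogonal and $f$ is bounded. Hence the covariance matrix of each half-sample vector $\widehat\Lambda U$ has operator norm at most $\tau_n=C/(nw^dh^{2\alpha})$. Its dimension is at most $CN$. For two independent vectors of this kind, with means $m$ and $m'$, the inner product has variance at most
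$$\tau_n(|m|^2+|m'|^2)+CN\tau_n^2.$$

Expand (3.1) as
$$\widehat{\mathcal L}(\beta^*+z)-\widehat{\mathcal L}(\beta^*)=-\widehat S\cdot z+z^\top\widehat\Gamma z,$$
with $\widehat\Gamma$ symmetric. Then $\mathbb E\widehat\Gamma=\Gamma$ and $\mathbb E\widehat S_i=2\Lambda g_i\cdot\Lambda g_*$. By Lemma 3, every entry of $\widehat S$ and $\widehat\Gamma$ has variance at most
$$C\Big\{\frac{1+h^{2\gamma-2\alpha}}{nw^dh^{2\alpha}}+\frac1{n^2w^dh^{4\alpha+d}}\Big\}\le C\varepsilon^2.$$
The inequality follows from (6.2) in case (i). In case (ii) it follows from (6.3), because $nh^{2\gamma+d}$ and $nh^{2\alpha+d}$ are both bounded below.

For signs outside the exceptional set of Lemma 4, Chebyshev's inequality shows that $\widehat\Gamma\succeq cI$ except with probability $C\varepsilon^2$. When this holds, $\widehat{\mathcal L}(\widehat\beta)\le\widehat{\mathcal L}(\beta^*)$ implies $|\widehat\beta-\beta^*|\le C|\widehat S|$. Since $|\widehat\beta-\beta^*|\le2C_0$ always,
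$$\mathbb E|\widehat\beta-\beta^*|\le C\varepsilon+C\sum_i|\Lambda g_i\cdot\Lambda g_*|.$$

By Lemma 3, the sum is $O(\varepsilon)$ uniformly in $K^*$ in case (i). In case (ii) its mean over the signs is $O(\varepsilon)$, by (6.3). The exceptional signs contribute $O(e^{-cN})=o(\varepsilon)$. Finally, the true row sums equal $\omega(x_0)\ge1/L$, so normalization multiplies the error by at most a constant. □

### 6.4 Proof of the Lower Bounds in Theorem 3

Take $f\equiv1$, $e\equiv1/2$ and $p_*\equiv1$. Let $u$ be the multiple of $\psi_1$ for which $\langle u,p\rangle=\xi_1$, and write $\sigma_{jk}=\sigma_{1jk}$. Let $\eta$ be smooth and compactly supported, with $\eta(0)=1$. Keep $\varepsilon,w,h$ as in Section 6.3.

For $\vartheta\in\{0,1\}$, let $V(1)$ take two fixed values, the first with conditional probability
$$K(x,v)=\tfrac12+a(x)+\vartheta\iota\varepsilon\,\eta_w(x)u(v).\tag{6.5}$$
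The probability of that value in the treated arm is
$$q=\tfrac12+a+\vartheta\iota\varepsilon\,\eta_w\xi_1.$$
Here $\iota>0$ is a small constant, and the constants $C$ below do not depend on it. For each choice of $a$ below, Lemma 2 gives (B.2) and $K\in[1/4,3/4]$.

The function $u$ is nonconstant. Whatever $a$ is, an estimator whose error is below a small multiple of $\iota\varepsilon$ therefore determines $\vartheta$. It suffices to bound the total variation distance between the two mixture laws of the data by $1/2$.

We may use a Poisson$(2n)$ sample, since it contains at least $n$ observations with probability tending to one. Each arm is then a marked Poisson process with intensity $n\,dx$.

Call a level *coarse* if $s_j>h$ and *fine* otherwise, and split $\xi_1=\xi^c+\xi^f$ accordingly. Call $(j,k)$ *active* if the supports of $\chi_{jk}$ and $\eta_w$ meet. Reveal all signs except the active fine $\sigma_{jk}$, which we denote collectively by $\sigma$. All calculations are conditional on the revealed signs.

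For the control data $\mathcal C_A$ in a union $A$ of cells,
$$I(\sigma;\mathcal C_A)\le Cn|A|h^{2\alpha}.\tag{6.6}$$
To see this, compare with the Poisson process obtained by deleting the hidden terms from $p$. Its mark density is bounded below and differs from $p$ by $O(h^\alpha)$. The Kullback–Leibler divergence to it is thus at most the right side of (6.6), and this divergence bounds the mutual information.

**Part (i):** take $a=-\vartheta\iota\varepsilon\eta_w\xi^c$. Lemma 2 applies because $\varepsilon s_j^\alpha\le Cs_j^\gamma$ at coarse levels. Then $q=\frac12+\vartheta\iota\varepsilon\eta_w\xi^f$. The data in distinct cells are independent, and at most $CN$ cells are affected by $\vartheta$.

Fix one such cell $Q$. Put $\nu=nh^{2\alpha+d}$ and $t_\sigma=2\sqrt n\,\iota\varepsilon\eta_w\xi^f\in L^2(Q)$. Then
$$\mathbb Et_\sigma=0,\qquad\|t_\sigma\|_2^2\le m:=C\iota^2\varepsilon^2\nu.$$
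Equation (6.2) reads $N\varepsilon^2\min(\nu,\nu^2)\asymp1$. It implies $\varepsilon^2\nu\le C$, so $m\le1$ for small $\iota$.

The control data have the same law under both hypotheses. Let $\sigma'$ and $\sigma''$ be independent draws from the posterior given $\mathcal C_Q$. The formula for products of Poisson likelihood ratios shows that the chi-square divergence in $Q$ equals
$$\mathbb E\exp\Big(\int_Qt_{\sigma'}t_{\sigma''}\Big)-1\le\mathbb E\big\|\mathbb E[t_\sigma\mid\mathcal C_Q]\big\|_2^2+m^2,$$
where we used $e^y\le1+y+y^2$ for $|y|\le1$.

The first term on the right is at most $m$. By Pinsker's inequality and (6.6), it is also at most $2mI(\sigma;\mathcal C_Q)\le Cm\nu$. Each cell therefore has chi-square divergence at most $C\iota^2\varepsilon^2\min(\nu,\nu^2)$. By independence, the total divergence is at most $\exp(C\iota^2)-1$. This proves the lower bound when $\gamma>\alpha$.

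If $\gamma\le\alpha$, take $w=\varepsilon=1$ and $a=-\vart\iota\eta_w\xi_1$, with $\vartheta$ as in (6.5). Then $q\equiv1/2$ under both hypotheses, so the risk is bounded below.

**Part (ii):** now $a$ must not depend on the signs. Let $Z_{jk}$ be independent of the signs and of one another, with density $\cos^2(\pi z/2)$ on $[-1,1]$. For a small constant $c_1$, fixed before $\iota$, put
$$a=c_1\eta_w\sum_jA_j\sum_kZ_{jk}\chi_{jk},\qquad A_j=\begin{cases}s_j^\gamma,&s_j\le w,\\ w^\gamma s_j^{\alpha/2},&s_j>w.\end{cases}$$
In $q$, passing from $\vartheta=0$ to $\vartheta=1$ replaces $Z_{jk}$ by $Z_{jk}+\tau_j\sigma_{jk}$, where
$$\tau_j=\frac{\iota\varepsilon s_j^\alpha}{c_1A_j}.$$

The square root of the density of $Z_{jk}$ is Lipschitz and compactly supported. A shift by $\tau$ therefore has squared Hellinger distance at most $C\tau^2$. There are at most $C\max\{1,(w/s_j)^d\}$ active indices at level $j$. Given all the signs, the shifts at coarse levels have total squared Hellinger distance at most
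$$C\iota^2\Big\{\sum_js_j^\alpha+\varepsilon^2w^d\sum_{h<s_j\le w}s_j^{2\alpha-2\gamma-d}\Big\}\le C\iota^2,\tag{6.7}$$
by (6.3). We may delete these shifts at a cost of $C\iota$ in total variation.

Suppose $\gamma\ge\alpha$. The remaining difference in $q$ is $\iota\varepsilon\eta_w\xi^f$. Even if all signs and all $Z_{jk}$ are revealed, the Kullback–Leibler divergence is at most $Cn\iota^2\varepsilon^2w^dh^{2\alpha}\le C\iota^2$.

Suppose next that $\alpha-d/2<\gamma<\alpha$. At fine levels,
$$\tau_j\le\tau:=C\iota\varepsilon h^{\alpha-\gamma}\le1.$$
Modify the prior under $\vartheta=0$ by replacing each active fine $Z_{jk}$ with $Z_{jk}+\tau_j\widetilde\sigma_{jk}$, where the $\widetilde\sigma_{jk}$ are new independent signs. Lemma 2 still applies.

Let $Y$ be the sequence of active fine coefficients of $q$. Reveal $Y$ and the coarse coefficients, so that the treated data add no information. The law of $Y$ is the same under both hypotheses, and under $\vartheta=0$ it is independent of the control data $\mathcal C$. The remaining Kullback–Leibler divergence is thus $I(Y;\mathcal C)$, computed under $\vartheta=1$.

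We bound it by the tensorization argument for strong data processing (Anantharam et al., 2013). Enumerate the hidden signs as $\sigma_i$. Let $g_\pm$ be the densities of $Y_i$ given $\sigma_i=\pm1$. For any Markov chain $U\to\sigma_i\to Y_i$, bounding Kullback–Leibler by chi-square gives
$$I(U;Y_i)\le\mathbb E\{\mathbb E[\sigma_i\mid U]^2\}\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le C\tau^2I(U;\sigma_i).$$
The last step uses Pinsker's inequality and the Hellinger bound above. The pairs $(\sigma_i,Y_i)$ are independent, so
$$I(Y;\mathcal C)=\sum_iI(\mathcal C,Y_{<i};Y_i)\le C\tau^2\sum_iI(\mathcal C,\sigma_{<i};\sigma_i)=C\tau^2I(\sigma;\mathcal C).$$
By (6.6) and (6.3), this is at most
$$C\tau^2nw^dh^{2\alpha}\le C\iota^2nh^{2\alpha+d}\le C\iota^2.$$

Finally, suppose $\gamma<\alpha-d/2$. Take $w=\varepsilon=1$ and treat every level as coarse. The series in (6.7) converges, so the two laws of the entire pair $(p,q)$ are within $C\iota$ in total variation. The risk is therefore bounded below.

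When $\alpha>d/2$, such a positive $\gamma$ exists. A map $\Psi$ as in Theorem 2 would then determine $\vartheta$ almost surely, which is impossible. This also completes the proof of Theorem 2. □

## 7 Mediation Analysis with Survival Outcome

Let $M(t)$ be the potential mediator and $Y(t,m)$ the potential survival time, and put $Y(t)=Y(t,M(t))$. Assume consistency, Assumption 2, and independence of $T$ from all potential variables given $X$. Suppose the censoring time is independent of $Y$ given $(X,T,M)$, and exceeds a horizon $y_0$ with positive conditional probability.

The product-limit formula identifies the law of $(M,Y\wedge y_0)$ given $(X,T)$. Theorems 1(i) and 2 use only these marginal laws, so they apply under censoring.

**Outcome layer:** if the hypotheses of either theorem hold for $V=Y\wedge y_0$, then the law of the individual effect $Y(1)\wedge y_0-Y(0)\wedge y_0$ given $X$ is identified. This includes the probability of harm.

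**Mediator layer:** suppose they hold for $V=M$. Given $X$, assume also that $Y(1,\cdot)$ is independent of $(M(0),M(1))$, and that the law of $M(0)$ is absolutely continuous with respect to that of $M(1)$. Put $\mu(x,m)=\mathbb E[Y\wedge y_0\mid X=x,T=1,M=m]$. Conditioning on both potential mediators gives
$$\mathbb E\big[Y(1,M(1))\wedge y_0-Y(1,M(0))\wedge y_0\mid X=x,M(0)=m\big]=\int\mu(x,m')K^*(dm'\mid x,m)-\mu(x,m).$$
The right side is identified. Its average over $m$ is the restricted-mean version of the indirect effect studied by Huan et al. (n.d.). Unlike that average, the effect at a given $m$ depends on the coupling.

The upper bounds in Theorem 3 also allow a finite outcome to be censored, provided its probability of being observed given $(X,T,V)$ is known and bounded below. Inverse weighting keeps $U_\beta$ bounded and preserves its conditional mean, which are the only properties used in the proof.

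## 8 Discussion

Conditions (A.1) and (A.2) are assumptions about the true mechanism, and the data cannot confirm them. They are natural when treatment prevents or causes events through a process separate from the one that sets baseline risk.

They can also fail. Suppose both potential outcomes share a rough mean and have identically distributed, imperfectly correlated errors. The true mechanism then inherits the roughness, and the identity kernel is a simple but wrong equilibrium.

The sharp rates are proved for finite outcome spaces and known smoothness indices. We leave open the boundary case $\gamma=\alpha-d/2$, adaptation, sharp rates for continuous outcomes, and the behavior of gradient training.

## References

Anantharam, V., A. Gohari, S. Kamath, and C. Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. *arXiv:1304.6133*.

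Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics 199*, 213–220.

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics 13*, 225–235.

Cinelli, C. and J. Pearl (2021). Generalizing experimental results by leveraging knowledge of mechanisms. *European Journal of Epidemiology 36*, 149–164.

Datta, A. and M. L. Stein (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. *arXiv preprint*.

Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory 26*, 931–951.

Goodman, L. A. (1953). Ecological regressions and behavior of individuals. *American Sociological Review 18*, 663–664.

Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. *Review of Economic Studies 64*, 487–535.

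Huan, C., X. Song, and H. Yuan (n.d.). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. Supplementary material.

Hunt, B. R., T. Sauer, and J. A. Yorke (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society 27*, 217–238.

Janzing, D. and B. Schölkopf (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory 56*, 5168–5194.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics 52*, 793–816.

Kolesár, M., R. Chetty, J. Friedman, E. Glaeser, and G. W. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics 33*, 474–484.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science 25*, 107–125.

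Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

Shahn, Z. and D. Madigan (2025). Identification and estimation of joint potential outcome distributions from a single study. *arXiv preprint*.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. *arXiv:2605.10206*.

Wu, P. and X. Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. *arXiv preprint*.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.
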